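\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sparse Communication for General Job Sizes\\ via Gittins Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A load balancer that routes on approximate queue lengths needs its servers to report whenever the approximation drifts too far. For FIFO servers with exponential job sizes, Mendelson and Kuang showed that an error tolerance $x$ can be met with a message frequency of $O(1/x^2)$. For general job sizes their guarantee is $1/x$. We ask whether the order in which a server processes its jobs can close this gap.

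We show that it can, in a slotted model with free preemption and i.i.d.\ jobs of known law. If servers follow the Gittins policy, then $O(1/x^2)$ messages per job suffice in expectation for every size distribution with finite mean, under arbitrary non-anticipating arrivals and routing. Servers need not know individual job sizes, and a message contains only a queue length. The constant is at most logarithmic in the ratio of the mean size to the smallest size. For $K$ servers with Poisson input at load at most one, it is $O(\log 2K)$, whatever the distribution. For one server with such input and unknown sizes, the worst case over distributions and loads is $\Theta(1/x^2)$ under Gittins and $\Theta(1/x)$ under FIFO, and no non-idling discipline improves on the order $1/x^2$.
\end{abstract}

\section{Introduction}

A load balancer knows where it has sent each job, so all of its uncertainty about the queue lengths concerns departures. It can remove this uncertainty by asking for one message per departure \cite{Lu}. If it tolerates errors smaller than $x$, one message for every $x$ departures is enough.

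Mendelson and Kuang \cite{MK} found a much larger saving. Their load balancer emulates each queue. The server runs the same emulation, so it knows the current error, and it speaks only when that error reaches $x$. With first-in-first-out (FIFO) service and exponential job sizes, the error needs of order $x^2$ mean service times to get there. We call the resulting frequency $O(1/x^2)$ the \emph{quadratic law}.

Job sizes in computer systems are often far more variable than exponential. Under FIFO, one long job then stops all departures, and the error grows linearly until the job ends. This failure involves both the size distribution and the service discipline, and the operator gets to choose the second. This leads to our question:
\begin{center}
Can a server restore the quadratic law by changing the order in which it serves its jobs?
\end{center}

\paragraph{Scheduling for Predictability} The answer is yes, and the discipline that does it is one the operator may want anyway. The Gittins policy minimizes mean response time in the M/G/1 queue \cite{GGW,SH}. It is Shortest Remaining Processing Time (SRPT) when sizes are known. When sizes are unknown and memoryless, all jobs are tied, and FIFO is a Gittins policy. So the pair ``FIFO and exponential sizes'' has two natural generalizations. We show that the quadratic law survives in the one that keeps Gittins.

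The reason is that the Gittins policy never commits much work to a job without a matching chance of completing it. A job served at priority level $r$ creates uncertainty of order at most $r$ in the work at that level. At the same level, $r$ units of work are worth one departure. Each job therefore creates uncertainty of order one in the queue length, however large the job is. Our task is to make this precise when many levels interact and the arrivals react to the state.

\paragraph{Preview of Main Contributions} Throughout, time is slotted, preemption is free, and jobs are i.i.d.\ with a known law.
\begin{enumerate}
\item \emph{The quadratic law for every distribution with finite mean.} We give an emulation algorithm under which a Gittins server sends $O(1/x^2)$ messages per job in expectation, for any non-anticipating arrivals and routing. The variance of the job size may be infinite, and it does not enter the constant.
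\item \emph{Distribution-free constants.} For $K$ servers with Poisson input at load at most one, the bound is $O(\log(2K)/x^2)$ with an absolute constant. With unknown sizes and an infinite backlog, the long-run bound is $1/(x-1)^2$ messages per departure. To leading order, this is the guarantee that \cite{MK} obtains for exponential sizes.
\item \emph{The discipline decides the exponent.} We prove lower bounds that hold for all protocols. In the worst case, every non-idling discipline needs order $1/x^2$ messages per job, and FIFO needs order $1/x$. With batch arrivals, round-robin time sharing also needs order $1/x$, so preemption alone is not enough.
\end{enumerate}

\paragraph{Organization} Section \ref{sec:model} gives the model and the results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:approx} splits the approximation error into parts, and Section \ref{sec:comm} develops a tool for counting the messages that each part causes. The upper bounds are proved in Section \ref{sec:link} and the lower bounds in Section \ref{sec:lower}.

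\paragraph{Notation} We write $u^+=\max\{u,0\}$ and $u\wedge v=\min\{u,v\}$. For a Markov chain started at $z$ we use $\PP_z$, $\E_z$ and $\Var_z$. Processes refer to one fixed server, and carry a server index $i$ only when we sum over servers.

\section{The Model and Summary of Contributions}\label{sec:model}

\subsection{The Model}

We keep the four components of the CARE model of \cite{MK} and add the service discipline as a design choice.

\subsubsection{The Environment Component}

There are $K$ servers, initially empty, and time runs in slots $s=1,2,\ldots$. A job is a Markov chain $Z_0,Z_1,\ldots$ on a countable state space. The chain has an absorbing state $\dagger$, which is reached almost surely from every state, and $Z_0\ne\dagger$. It makes one transition in each slot in which the job is served, and the job departs on reaching $\dagger$. The size of the job is $S=\min\{a:Z_a=\dagger\}$, and $s_{\min}\ge1$ is the smallest possible value of $S$.

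Jobs are i.i.d., and we call their common law the \emph{job model}. A server sees the states of its own jobs, and the load balancer does not. Any size distribution on the positive integers can be represented with \emph{unknown sizes} (the state is the attained service), with \emph{known sizes} (the state is the remaining size), or with partial information such as a noisy size prediction.

The \emph{rank} of a state $z\neq\dagger$ is
\[
\rank(z)=\inf_{\tau}\frac{\E_z\tau}{\PP_z(Z_\tau=\dagger)}\in[1,\infty),
\]
where $\tau$ ranges over stopping times with $1\le\tau\le S$. Under the \emph{Gittins policy}, a nonempty server serves a job of least rank in every slot. Ties may be broken in any non-anticipating way.

\subsubsection{The Resource Allocation Component}

At the start of slot $s$, before service, the server receives $a_s$ new jobs. The number $a_s$ may depend on the past of the whole system and on independent randomness. It may not depend on the states of the new jobs or on future transitions. This is what we mean by \emph{non-anticipating} arrivals and routing. It covers the Join-the-Shortest-Approximated-Queue rule of \cite{MK}.

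Let $A(t)$ and $D(t)$ count the server's arrivals and departures in slots $1,\ldots,t$, and let $Q(t)=A(t)-D(t)$. We assume that $\E A(t)<\infty$.

\subsubsection{The Approximation and Communication Components}

For $r>0$, define
\[
\tau_r=\min\{a\ge0: Z_a=\dagger\text{ or }\rank(Z_a)\ge r\},\qquad m(r)=\E\tau_r .
\]
Thus $m(r)$ is the mean service that a new job needs to finish or to reach rank at least $r$. For known sizes, $m(r)=\E[S\one\{S<r\}]$. The Mean Service Requirement (MSR) algorithm of \cite{MK} emulates a queue in which every job has the mean size. We run one such emulation for each $r$ and add up the results.

\begin{definition}[Rank-wise MSR]\label{def:rmsr}
Set $\bar V_r(0)=0$ and
\[
\bar V_r(s)=\big(\bar V_r(s-1)+a_s m(r)-1\big)^+,\qquad
\bar Q(s)=\int_0^\infty \bar V_r(s)\,\frac{dr}{r^2}.
\]
\end{definition}

The process $\bar Q$ depends only on the function $m$ and the arrival counts, so the load balancer and the server can both compute it. The server therefore knows $e(t)=Q(t)-\bar Q(t)$.

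\begin{definition}[Error-triggered communication, ET-$x$]\label{def:et}
Fix $x>0$. Set $T_0=0$ and
\[
T_{l+1}=\min\{t>T_l:\ |e(t)-e(T_l)|\ge x\}.
\]
At the end of each slot $T_l$ with $l\ge1$, the server sends $Q(T_l)$. For $T_l\le t<T_{l+1}$, the load balancer uses the approximation $\tilde Q(t)=Q(T_l)+\bar Q(t)-\bar Q(T_l)$.
\end{definition}

The trigger is that of \cite{MK}. Here, however, a message only changes an additive offset, and the emulation is never restarted. By construction,
\begin{equation}\label{eq:tol}
|Q(t)-\tilde Q(t)|<x\quad\text{for all }t,\text{ almost surely}.
\end{equation}
Let $M(t)$ be the number of messages sent by time $t$. The \emph{message rate} is $\limsup_{t\to\infty}\E M(t)/\E A(t)$.

\subsection{Summary of Main Results}

\paragraph{The Communication-Approximation Link} The job model enters our first bound through the number
\[
\sigma=\int_0^\infty\sqrt{m(r)}\;r^{-3/2}\,dr .
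\]

\begin{theorem}[Arbitrary arrivals]\label{thm:main}
Suppose that a server uses the Gittins policy, rank-wise MSR and ET-$x$. Then for every job model, all non-anticipating arrivals and every $t$,
\[
\E M(t)\le \frac{100\,\sigma^2}{x^2}\,\E A(t).
\]
If $\E S<\infty$, then $\sigma\le 2+\sqrt{\ln(\E S/s_{\min})}$.
\end{theorem}

For unknown geometric sizes, every rank equals $\E S$ and $\sigma=2$. In that case $\bar Q$ is a fluid form of MSR, and the theorem is a slotted counterpart of the quadratic law of \cite{MK}, with a larger constant.

When the input to the load balancer is Poisson, the dependence on the job model can be removed. The routing is still arbitrary, so the input to an individual server need not be Poisson.

\begin{theorem}[Poisson input]\label{thm:poisson}
Suppose that the numbers of jobs reaching the load balancer in successive slots are Poisson with mean $\lambda>0$, each independent of the past, and that $\lambda\E S\le K$. Let all $K$ servers use the Gittins policy, rank-wise MSR and ET-$x$. Then for every job model, every non-anticipating routing rule and every $t$,
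\[
\sum_{i=1}^K\E M_i(t)\le \frac{2600\log_2(4K)}{x^2}\,\lambda t .
\]
\end{theorem}

The sharpest bound in \cite{MK} is $1/(x^2-x)$, for exponential sizes and an infinite backlog. In our model, an infinite backlog means that the server holds infinitely many unstarted jobs and the load balancer tracks $D(t)$. With unknown sizes, all unstarted jobs have the same rank $r_*$. Rank-wise MSR then emulates departures at the constant rate $\int_{r_*}^\infty r^{-2}dr=1/r_*$, and ET-$x$ is applied to $e(t)=t/r_*-D(t)$.

\begin{theorem}[Infinite backlog]\label{thm:backlog}
In this setting, under the Gittins policy, for every size distribution, every $x>1$ and every $t$,
\[
\E M(t)\le\frac{\E D(t)+1}{(x-1)^2}.
\]
\end{theorem}

\paragraph{The Role of the Service Discipline} For the lower bounds, take $K=1$ and arrivals that are independent of the jobs. A \emph{protocol} may send messages of any content at the ends of slots, based on everything the server has seen. Its estimate $\tilde Q(t)$ may be any function of a shared random seed and of the arrival counts and messages up to time $t$. In particular, it may draw inferences from silence. We require only \eqref{eq:tol}.

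\begin{theorem}[Lower bounds]\label{thm:lower}
Let $x$ be a positive integer. The following hold for every protocol.
\begin{enumerate}
\item[(a)] With unknown geometric sizes of mean $2$ and Poisson input at load $\lambda\E S=1$, every non-idling discipline has message rate at least $1/(16x^2)$.
\item[(b)] For every job model with $\E S<\infty$ and Poisson input at load $\lambda\E S=1/2$, FIFO has message rate at least $\PP(S>66x\,\E S)/132$.
\item[(c)] There are a job model with unknown sizes and $\sigma\le2$, and a deterministic sequence of batch arrivals, both depending on $x$, for which round-robin service and least-attained-service each have message rate at least $1/(8x)$.
\end{enumerate}
\end{theorem}

For example, if $\PP(S>s)$ is of order $s^{-\alpha}$ with $1<\alpha<2$, then in the setting of (b) FIFO needs $\Omega(x^{-\alpha})$ messages per job, while Gittins needs $O(x^{-2})$. Taking the worst case gives matching bounds.

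\begin{corollary}\label{cor:minimax}
Consider one server with unknown sizes and Poisson input. For a given discipline and positive integer $x$, take the best message rate over protocols, and then the supremum over size distributions and loads $\lambda\E S\le1$. The result is $\Theta(1/x)$ for FIFO, $\Theta(1/x^2)$ for the Gittins policy, and $\Omega(1/x^2)$ for every non-idling discipline.
\end{corollary}

\begin{remark}
We have not optimized the constants in Theorems \ref{thm:main} and \ref{thm:poisson}, and we do not know whether the logarithmic factors are needed. For small $x$, one can use the pathwise bound $M(t)\le2A(t)/x$, proved in Section \ref{sec:approx}. Our results concern the cost of keeping accurate approximations. The performance analysis in \cite{MK} assumes FIFO, and we do not extend it here.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Communication Rates} The closest work is \cite{MK}. Queue length emulation, MSR, the error trigger, and the observation that a server can know the load balancer's error all come from there. To our knowledge, its $1/x$ bound is the best previous guarantee for general job sizes and arbitrary arrivals. Table \ref{tab:rates} compares the results.

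\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Discipline & Job sizes & Arrivals & Frequency & Source\\
\hline
any & general & arbitrary & $1/x$ & \cite{MK}\\
FIFO & exponential & arbitrary & $1/(x/2-1)^2$ & \cite{MK}\\
FIFO & exponential & infinite backlog & $1/(x^2-x)$ & \cite{MK}\\
\hline
Gittins & finite mean & arbitrary & $O(\log(2\E S/s_{\min})/x^2)$ & Thm.~\ref{thm:main}\\
Gittins & finite mean & Poisson, load $\le1$ & $O(\log(2K)/x^2)$ & Thm.~\ref{thm:poisson}\\
Gittins & general, unknown & infinite backlog & $1/(x-1)^2$ & Thm.~\ref{thm:backlog}\\
\hline
\end{tabular}
\caption{Upper bounds on the communication needed for errors smaller than $x$. The first three rows are in continuous time. Rows two and three count messages per mean service time, and the others count messages per job.}
\label{tab:rates}
\end{table}

Other work relates message budgets directly to delay or stability. Examples are routing on occasionally refreshed estimates \cite{BBL,VKO}, heavy-traffic optimality with infrequent observations \cite{LZ}, and lower bounds under memory constraints \cite{GTZ}. Silence is used as a signal in \cite{BZB}. These papers do not use the service discipline to reduce communication.

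\paragraph{The Gittins Policy} We use the Markov job model and the optimal stopping description of the rank as presented in \cite{SH}. The identity in Lemma \ref{lem:job}(c), which converts work into a number of jobs, is due to Scully, Grosof and Harchol-Balter \cite{SGH} and is known as WINE. It has mainly been used to bound steady-state means, including with renewal arrivals \cite{HS}. We use it to control fluctuations over time, with no stationarity. The distinction between fresh and stale jobs, and Lemma \ref{lem:one}, adapt the treatment of recycled jobs in \cite{SOAP}.

\paragraph{Fluid and Diffusion Models} Describing a priority queue by one reflected workload per threshold is an established idea. It underlies the fluid limits with time-varying input in \cite{ABKR} and the heavy-traffic analysis of SRPT in \cite{BBP}, and Definition \ref{def:rmsr} is a fluid model of this type. Limit theorems do not by themselves bound the number of messages over an unbounded horizon. Our new ingredient is Proposition \ref{prop:key}, a non-asymptotic bound on the squared increments of the error along any sequence of stopping times.

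Finally, a stationary processor-sharing queue with Poisson input has Poisson output for every size distribution \cite{Kelly}, so its departures are predictable. That fact depends on the server's own input being Poisson. Theorem \ref{thm:lower}(c) shows that time sharing has no guarantee like Theorem \ref{thm:main}.

\section{The Approximation Component}\label{sec:approx}

\subsection{A Single Job}

Suppose that each slot of service costs $1$ and that abandoning an unfinished job costs $r$. The least expected cost from state $z$ is
\[
G_r(z)=\inf_{0\le\tau\le S}\E_z\big[\tau+r\one\{Z_\tau\ne\dagger\}\big].
\]
Let $z\ne\dagger$. By the definition of rank, $G_r(z)<r$ if and only if $\rank(z)<r$. We use two standard facts of optimal stopping (see \cite[Section VI]{SH}): the time $\tau_r$ attains the infimum, and
\begin{equation}\label{eq:bellman}
G_r(z)=\min\{r,\ 1+\E_zG_r(Z_1)\}.
\end{equation}
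Define
\[
w_r(z)=\E_z\tau_r,\qquad \pi_r(z)=\PP_z(Z_{\tau_r}=\dagger),\qquad
h_r(z)=1-\frac{G_r(z)}{r}=\pi_r(z)-\frac{w_r(z)}r .
\]
In particular, $w_r(\dagger)=0$ and $h_r(\dagger)=1$. The next lemma is known, and we include the short proof for completeness.

\begin{lemma}\label{lem:job}
Let $z\ne\dagger$.
\begin{enumerate}
\item[(a)] If $\rank(z)<r$, then $1\le w_r(z)\le r$ and $\E_zw_r(Z_1)=w_r(z)-1$. Otherwise $w_r(z)=h_r(z)=0$.
\item[(b)] We have $0\le h_r(z)\le\pi_r(z)$. If $\rank(z)\le r$, then $\E_zh_r(Z_1)=h_r(z)+1/r$.
\item[(c)] For every $b>0$, $\int_0^b w_r(z)r^{-2}dr=h_b(z)$. Moreover, $\int_0^\infty w_r(z)r^{-2}dr=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the inequalities in (b) follow from $w_r\le G_r\le r$ and the Markov property. The equality in (b) follows from \eqref{eq:bellman} when $\rank(z)<r$. It extends to $r=\rank(z)$ because $G_r$ is $1$-Lipschitz in $r$.

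For (c), the map $r\mapsto G_r(z)$ is concave, and $G_{r'}(z)\le w_r(z)+r'(1-\pi_r(z))$ with equality at $r'=r$. So its derivative is $1-\pi_r(z)$ almost everywhere, and that of $h_r(z)$ is $w_r(z)/r^2$. Also $h_r(z)=0$ for $r\le1$. Finally, $h_r(z)\to1$ as $r\to\infty$, because $G_r(z)\le a+r\PP_z(S>a)$ for every integer $a\ge0$.
\end{proof}

A job visits finitely many states, so $\tau_r$ is nondecreasing and left-continuous in $r$, and it increases to $S$. Hence $m$ is nondecreasing and left-continuous, it increases to $\E S$, and
\begin{equation}\label{eq:m}
m(r)\le r,\qquad \int_0^\infty m(r)\frac{dr}{r^2}=1,\qquad m(r)=0\ \text{ for } r\le s_{\min}.
\end{equation}
The last statement holds because a new job cannot finish in fewer than $s_{\min}$ slots, so its rank is at least $s_{\min}$.

By \eqref{eq:m}, the emulated departure process $\bar D=A-\bar Q$ is nondecreasing and at most $A$. Since $e=\bar D-D$, we obtain $xM(t)\le\bar D(t)+D(t)\le2A(t)$.

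\subsection{Fresh and Stale Jobs}

For a job $j$ present at the server, let $z_j$ be its state. Let its \emph{peak} $R_j$ be the largest rank it has had so far, including its current rank. Call the job \emph{$r$-fresh} if $R_j<r$, and \emph{$r$-stale} otherwise.

\begin{lemma}\label{lem:one}
Under the Gittins policy, at most one $r$-stale job has rank below $r$ at any time. Equivalently, the intervals $(\rank(z_j),R_j]$ are pairwise disjoint.
\end{lemma}

\begin{proof}
For such a job, consider the last slot in which its rank fell from at least $r$ to below $r$. It was served in that slot. If there were two such jobs, then in the later of their two slots a job of rank at least $r$ was served while the other had rank below $r$. This contradicts the policy.
\end{proof}

\subsection{Decomposing the Error}

Fix a cutoff $b\ge1$ and let $I_k=[2^kb,2^{k+1}b)$ for $k\ge0$. With sums taken over the jobs present, define
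\[
V_r=\sum_{j:R_j<r}w_r(z_j),\qquad
H_k=\sum_{j:R_j\in I_k}h_{R_j}(z_j),\qquad
L=\sum_{j:R_j<b}h_b(z_j),
\]
and let $\bar L=\int_0^b\bar V_r\,r^{-2}dr$. Lemma \ref{lem:job}(c) gives $1=h_c(z_j)+\int_c^\infty w_r(z_j)r^{-2}dr$ for every $c>0$. Take $c=\max\{b,R_j\}$, sum over $j$, and subtract $\bar Q$. This yields
\begin{equation}\label{eq:decomp}
e=\int_b^\infty(V_r-\bar V_r)\frac{dr}{r^2}+\sum_{k\ge0}H_k+(L-\bar L).
\end{equation}
The first term compares real and emulated work at each threshold. The second accounts for jobs whose rank has fallen below their peak. The third collects the thresholds below $b$, and it vanishes when $b=1$.

\section{The Communication Component}\label{sec:comm}

\subsection{Messages and Squared Increments}

We split slot $s$ into an \emph{arrival step}, from time $s-1$ to $s-\frac12$, and a \emph{service step}, from $s-\frac12$ to $s$. The $\sigma$-field $\F_{s-1}$ contains the history through slot $s-1$ and the arrival counts of slot $s$. The $\sigma$-field $\F_{s-1/2}$ adds the initial states of the new jobs and the choice of the job to be served. We set $\bar V_r(s-\frac12)=\bar V_r(s-1)+a_sm(r)$.

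Fix a horizon $t$ and integer-valued stopping times $0=U_0\le U_1\le\cdots\le U_N=t$. For a process $X$, let
\[
\norm{X}^2=\E\sum_{l=1}^N\big(X(U_l)-X(U_{l-1})\big)^2 .
\]
This is an $L^2$ seminorm, so Minkowski's inequality applies to sums and integrals of processes. With $U_l=T_l\wedge t$ and $N=t$, each message contributes at least $x^2$ to the sum, and
\begin{equation}\label{eq:count}
x^2\,\E M(t)\le\norm{e}^2 .
\end{equation}
The message times depend on all terms of \eqref{eq:decomp} together. We therefore bound each term for \emph{arbitrary} stopping times.

\subsection{An Inequality for Arbitrary Stopping Times}

For a martingale, $\norm X^2$ is its total variance. Our processes also have drift, mostly toward zero. The next lemma shows that, up to a constant factor, only drift away from zero has to be paid for. Define
\[
g(u,v)=\begin{cases}(v^2-u^2)^+,& uv\ge0,\\ v^2,& uv<0.\end{cases}
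\]
Checking the possible signs gives
\begin{equation}\label{eq:g}
g(u,v)=0\ \text{ if $v$ lies between $0$ and $u$},\qquad g(u,v)\le2v^+(v-u)\ \text{ if } v\ge u .
\end{equation}
For a step ending at time $n\in\{\frac12,1,\ldots,t\}$, write $X^-_n=X(n-\frac12)$ and $\hat X_n=\E[X(n)\mid\F_{n-1/2}]$. The \emph{variance} of the step is $\Var(X(n)\mid\F_{n-1/2})$, and its \emph{gain} is $g(X_n^-,\hat X_n)$.

\begin{lemma}\label{lem:energy}
Let $X$ be adapted and square integrable, with $X(0)=0$. Let $\mathsf V$ and $\mathsf G$ be the expected sums of the variances and of the gains of all steps up to time $t$. Then $\norm X^2\le6(\mathsf V+\mathsf G)$.
\end{lemma}

\begin{proof}
For real $c$, define
\[
f_c(u)=\int_c^u\operatorname{sgn}(y-c)\min\{|y-c|,|y|\}\,dy .
\]
Then $f_c(c)=0$, the derivative $f_c'$ is $1$-Lipschitz, and $|f_c'(y)|\le|y|$. Let $d=|u-c|$. On the segment between $c$ and $u$, the set where $\min\{|y-c|,|y|\}\le\varepsilon$ has length at most $3\varepsilon$. Therefore
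\begin{equation}\label{eq:f}
f_c(u)\ge\int_0^{d/3}(d-3\varepsilon)\,d\varepsilon=\frac{(u-c)^2}{6}.
\end{equation}

Let $\Lambda_n$ be the integral of $2|y|$ over the segment between $X_n^-$ and $\hat X_n$. By the definition of $g$,
\[
\Lambda_n=2g(X^-_n,\hat X_n)-\big(\hat X_n^2-(X^-_n)^2\big).
\]
Since $\E\sum_n(\hat X_n^2-(X^-_n)^2)=\E X(t)^2-\mathsf V\ge-\mathsf V$, we have $\E\sum_n\Lambda_n\le2\mathsf G+\mathsf V$.

For the step ending at $n$, let $c=X(U_{l-1})$, where $l$ is determined by $U_{l-1}<n\le U_l$. This $c$ is $\F_{n-1/2}$-measurable. The two properties of $f_c'$ give
\[
\E[f_c(X(n))\mid\F_{n-1/2}]\le f_c(\hat X_n)+\tfrac12\Var(X(n)\mid\F_{n-1/2}),
\qquad f_c(\hat X_n)\le f_c(X_n^-)+\tfrac12\Lambda_n .
\]
Sum over $n$. The increments of $f_c$ telescope within each interval $(U_{l-1},U_l]$, so \eqref{eq:f} yields
\[
\tfrac16\norm X^2\le\tfrac12\mathsf V+\tfrac12(2\mathsf G+\mathsf V)=\mathsf V+\mathsf G.\qedhere
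\]
\end{proof}

\section{The Communication-Approximation Link}\label{sec:link}

In this section all servers use the Gittins policy. Whether a job has arrived by time $t$ is independent of its own trajectory. So for any nonnegative function $\psi$ of a trajectory, the sum of $\psi$ over the jobs that have arrived has mean $\E\psi\cdot\E A(t)$. We refer to this as Wald's identity.

\subsection{Arbitrary Arrivals}

We bound the first two terms of \eqref{eq:decomp} in turn.

\begin{lemma}\label{lem:fresh}
For every $r>0$, $\norm{V_r-\bar V_r}^2\le24\,r\,m(r)\,\E A(t)$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:energy} to $X=V_r-\bar V_r$. Its arrival steps are sums of $a_s$ bounded, centered, independent terms, and its service steps are bounded. So $X$ is square integrable. In this proof, fresh and stale refer to the threshold $r$.

\emph{Variances.} Each arriving job contributes $\Var(w_r(Z_0))$. A service step contributes $\Var_z(w_r(Z_1))$ if it serves a fresh job in state $z$, and nothing otherwise. Over a job's whole life these contributions have mean $\Var(\tau_r)$, because
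\[
a\wedge\tau_r+w_r(Z_{a\wedge\tau_r})=\E[\tau_r\mid Z_0,\ldots,Z_a].
\]
By Lemma \ref{lem:job}(a),
\[
\E\tau_r^2\le2\,\E\sum_{a<\tau_r}(\tau_r-a)=2\,\E\sum_{a<\tau_r}w_r(Z_a)\le2r\,m(r).
\]
Wald's identity gives $\mathsf V\le2r\,m(r)\E A(t)$.

\emph{Gains.} Arrival steps have no drift, and hence no gain. Consider a service step, and evaluate $V_r$ and $\bar V_r$ at its start. Call the step \emph{blocked} if a fresh job is present but a stale job is served.

If the step is not blocked, then either a fresh job is served and $V_r\ge1$, or $V_r$ is and remains zero. In both cases $\hat X=(V_r-1)^+-(\bar V_r-1)^+$. This lies between $0$ and $X^-$, so the gain is zero. If the step is blocked, then $\hat X=V_r-(\bar V_r-1)^+$. Thus $0\le\hat X-X^-\le1$ and $\hat X\le V_r$, and the gain is at most $2V_r$ by \eqref{eq:g}.

To control the blocked steps, let $Y$ be the sum of $w_r(z_j)$ over stale jobs. By Lemma \ref{lem:one}, $Y\le r$. Consider the product $V_rY$.
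\begin{itemize}
\item An arrival step leaves $Y$ unchanged and raises the product by at most $a_s\,r\,m(r)$ in mean.
\item In a blocked step the served job has rank below $r$, since a fresh job is waiting. So $Y$ falls by $1$ in mean, $V_r$ is unchanged, and the product falls by $V_r$ in mean.
\item If a fresh job is served, then $Y$ is unchanged and $V_r$ falls in mean. If there is no fresh job, the product remains zero.
\end{itemize}
The product starts at zero and is nonnegative. Hence the expected sum of $V_r$ over blocked steps is at most $r\,m(r)\E A(t)$, and $\mathsf G\le2r\,m(r)\E A(t)$.
\end{proof}

Let $R^*=\max_{a<S}\rank(Z_a)$ be the final peak of a job, and let $p_k=\PP(R^*\in I_k)$.

\begin{lemma}\label{lem:stale}
For every $k\ge0$, $\norm{H_k}^2\le4p_k\,\E A(t)$.
\end{lemma}

\begin{proof}
We first show that $H_k\le2$. By Lemma \ref{lem:job}, the term $h_{R_j}(z_j)$ is at most $1$, and also at most the integral of $dr/r$ over $(\rank(z_j),R_j]$. These intervals are disjoint. Among jobs with $R_j\in I_k$, at most one interval contains the point $2^kb$, and the others lie inside $I_k$. So $H_k\le1+\ln2\le2$.

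Let $C_k$ count the departed jobs whose final peak is in $I_k$. We claim that $H_k+C_k$ is a submartingale. A job whose rank equals its peak contributes zero, so neither an arrival nor a peak entering $I_k$ changes the sum. Now let the served job have state $z$ and peak $R\in I_k$. Its contribution after the step is $h_R(Z_1)$ in every case: it is $1$ if the job departs, it is $0$ if the new rank is at least $R$, and otherwise the peak is unchanged. By Lemma \ref{lem:job}(b), the mean increase is $1/R$. This proves the claim.

Write $H=H_k(U_{l-1})$ and $H'=H_k(U_l)$, so that $(H'-H)^2=H'^2-H^2-2H(H'-H)$. By optional stopping and $0\le H\le2$, the term $-2H(H'-H)$ has mean at most $4\,\E[C_k(U_l)-C_k(U_{l-1})]$. Summing over $l$,
\[
\norm{H_k}^2\le\E H_k(t)^2+4\,\E C_k(t)\le4\,\E[H_k(t)+C_k(t)].
\]
Finally, $h_{R_j}(z_j)\le\pi_{R_j}(z_j)$, which is at most the conditional probability that the final peak of job $j$ equals $R_j$. So $\E[H_k(t)+C_k(t)]$ is at most the expected number of arrived jobs with final peak in $I_k$. By Wald's identity, this is $p_k\E A(t)$.
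\end{proof}

\begin{proposition}\label{prop:key}
Let $\sigma_b=\int_b^\infty\sqrt{m(r)}\,r^{-3/2}dr$. For every $b\ge1$ and every choice of the stopping times,
\[
\norm{e-(L-\bar L)}\le10\,\sigma_b\sqrt{\E A(t)} .
\]
\end{proposition}

\begin{proof}
Let $u=2^kb$, and note that $Z_{\tau_r}\ne\dagger$ if and only if $R^*\ge r$. With abandonment cost $u$, the time $\tau_u$ is at least as good as $\tau_{2u}$, so
\[
m(u)+u\,\PP(R^*\ge u)\le m(2u)+u\,\PP(R^*\ge2u).
\]
Thus $p_k\le m(2u)/u$. Since $m$ is nondecreasing,
\[
\int_{2u}^{4u}\sqrt{m(r)}\,r^{-3/2}dr\ge(\sqrt2-1)\sqrt{m(2u)/u}\ge(\sqrt2-1)\sqrt{p_k}.
\]
It follows that $\sum_k\sqrt{p_k}\le(\sqrt2+1)\sigma_b$. Now apply Minkowski's inequality to \eqref{eq:decomp}, and use Lemmas \ref{lem:fresh} and \ref{lem:stale}. The resulting constant is $\sqrt{24}+2(\sqrt2+1)<10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $b=1$, so that $L=\bar L=0$ and $\sigma_b=\sigma$. Proposition \ref{prop:key} and \eqref{eq:count} give the bound on $\E M(t)$. By \eqref{eq:m}, the Cauchy--Schwarz inequality and $m\le\E S$,
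\[
\sigma\le\Big(\int_{s_{\min}}^{\E S}\frac{dr}{r}\Big)^{1/2}\Big(\int_0^\infty\frac{m(r)}{r^2}dr\Big)^{1/2}+\sqrt{\E S}\int_{\E S}^\infty r^{-3/2}dr=\sqrt{\ln\frac{\E S}{s_{\min}}}+2 .\qedhere
\]
\end{proof}

\subsection{Poisson Input}

The constant $\sigma$ is large only when ranks are spread over many scales. With Poisson input, the low scales carry so little work that one server could absorb all of it. We choose $b$ to separate these scales and treat them together.

In this subsection, $\norm\cdot^2$ is summed over the $K$ servers, each with its own stopping times. An unlabeled sum runs over servers and slots $s\le t$. Proposition \ref{prop:key} then holds with $\lambda t$ in place of $\E A(t)$.

\begin{lemma}\label{lem:low}
In the setting of Theorem \ref{thm:poisson}, if $b\ge1$ and $\lambda m(b)\le1/2$, then $\norm L^2\le96\lambda t$ and $\norm{\bar L}^2\le18\lambda t$.
\end{lemma}

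\begin{proof}
Put $\theta=m(b)$ and $\eta=\E h_b(Z_0)=\int_1^bm(r)r^{-2}dr$. Then $\eta\le1\wedge\theta$, $\theta\le b$, and $\lambda\eta\le\lambda\theta\le1/2$. Each $a_s$ is at most the total input of slot $s$, which is independent of the past. So for nonnegative $\xi$ determined by the first $s-1$ slots,
\begin{equation}\label{eq:poi}
\E[a_s\xi]\le\lambda\E\xi,\qquad \E\sum\binom{a_s}2\le\frac{\lambda^2t}2,\qquad\E\sum a_s^2\le(\lambda+\lambda^2)t .
\end{equation}

\emph{Step 1: what arriving jobs find.} Let $L^*\ge L$ be the sum of $h_b(z_j)$ over all jobs at the server. Let $J(s)$ be the same sum over the jobs that are present but not served in slot $s$, with $J(0)=0$. Then $L^*(s)\le J(s)+1$. Define the finite quantity
\[
B=\E\sum\Big[a_sL^*(s-1)+\binom{a_s}2\eta\Big],
\]
and consider the following sum over unordered pairs of distinct jobs at a server:
\[
\Phi=\sum_{\{j,j'\}}\int_0^bw_r(z_j)\,w_r(z_{j'})\frac{dr}{r^2}.
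\]
Since $m(r)\le\theta$ for $r\le b$, an arrival step raises $\Phi$ in mean by at most $\theta[a_sL^*(s-1)+\binom{a_s}2\eta]$. In a service step, let $j$ be the served job. If $w_r(z_{j'})>0$, then $\rank(z_j)\le\rank(z_{j'})<r$, so $w_r(z_j)$ falls by $1$ in mean. Hence $\Phi$ falls by $J(s)$ in mean. As $\Phi$ is nonnegative and starts at zero,
\begin{equation}\label{eq:J}
\E\sum J(s)\le\theta B .
\end{equation}
By \eqref{eq:poi} and \eqref{eq:J}, $B\le\lambda\theta B+\lambda t+\eta\lambda^2t/2\le B/2+5\lambda t/4$. Therefore $B\le5\lambda t/2$.

\emph{Step 2: the process $L$.} We use Lemma \ref{lem:energy}. An arrival step has variance at most $a_s$, and its gain is
\[
2a_s\eta L(s-1)+a_s^2\eta^2\le2\Big[a_sL^*(s-1)+\binom{a_s}2\eta\Big]+a_s .
\]
So arrival steps contribute at most $2B+2\lambda t$ to $\mathsf V+\mathsf G$.

A service step changes $L$ only if it serves a $b$-fresh job. By Wald's identity, the expected number of such steps is at most $\theta\lambda t$. In such a step, the served job's term changes from $y=h_b(z)$ to $y'=h_b(Z_1)\one\{Z_1\ne\dagger\}$. By Lemma \ref{lem:job}(b),
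\[
\E_zy'=y+1/b-d,\qquad\text{where } d=\PP_z(Z_1=\dagger).
\]
By \eqref{eq:g}, the gain is at most $2(J(s)+1)/b$. Using \eqref{eq:J} and $\theta\le b$, these gains have expected sum at most $2B+2\lambda t$.

Since $\E_zy'\ge(y-d)^+$ and $y\le1$, the variance of the step is at most $\E_zy'^2-y^2+2d$. Sum this over a job's first $\tau_b$ transitions. The squares telescope in expectation and end at zero, and the terms $d$ have expected sum at most $1$. So the variances have expected sum at most $2$ per job, and at most $2\lambda t$ in all.

Altogether $\mathsf V+\mathsf G\le4B+6\lambda t\le16\lambda t$, which gives the first bound.

\emph{Step 3: the process $\bar L$.} By Definition \ref{def:rmsr},
\[
\bar V_r(s)^2+2\bar V_r(s)\le\big(\bar V_r(s-1)+a_sm(r)\big)^2 .
\]
Let $r\le b$. Sum this inequality, and use \eqref{eq:poi} and $2\lambda m(r)\le1$, to get $\E\sum\bar V_r(s)\le m(r)^2(\lambda+\lambda^2)t$. Integrating against $r^{-2}dr$ gives $\E\sum\bar L(s)\le\theta\eta(\lambda+\lambda^2)t$.

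The steps of $\bar L$ have no variance. The process is nonnegative, does not increase in service steps, and increases by $a_s\eta$ in arrival steps. Hence
\[
\mathsf G=\E\sum\big[2a_s\eta\bar L(s-1)+a_s^2\eta^2\big]\le(2\lambda\theta+1)\,\eta^2(\lambda+\lambda^2)t\le3\lambda t .
\]
Lemma \ref{lem:energy} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
For any $b\ge1$ with $\lambda m(b)\le1/2$, combining \eqref{eq:count}, Proposition \ref{prop:key} and Lemma \ref{lem:low} gives
\begin{equation}\label{eq:total}
x^2\sum_i\E M_i(t)\le(10\sigma_b+15)^2\lambda t .
\end{equation}
If $\lambda\E S\le1/2$, then every $b\geq 1$ is allowed and $\sigma_b\le2\sqrt{\E S/b}$. Letting $b\to\infty$ proves the theorem in this case.

Otherwise, let $m_k=2^k/(2\lambda)$ and $r_k=\sup\{r:m(r)\le m_k\}\ge1$ for $k\ge0$. Then $r_k$ is finite exactly when $k<\ell$, where $\ell=\lceil\log_2(2\lambda\E S)\rceil\le\log_2(4K)$. By left-continuity of $m$, we may take $b=r_0$.

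For every $r$ we have $m(r)\ge\frac12\sum_{k:r_k<r}m_k$. Integrating against $r^{-2}dr$ and using \eqref{eq:m} gives $\sum_{k<\ell}m_k/r_k\le2$. Also $m\le2m_k$ on $(r_k,r_{k+1})$. By the Cauchy--Schwarz inequality,
\[
\sigma_b\le\sum_{k<\ell}2\sqrt{2m_k/r_k}\le4\sqrt\ell .
\]
Insert this in \eqref{eq:total}. Since $\log_2(4K)\ge2$ and $(40+15/\sqrt2)^2<2600$, the theorem follows.
\end{proof}

\subsection{Infinite Backlog}

\begin{proof}[Proof of Theorem \ref{thm:backlog}]
Every served job has rank at most $r_*$. All jobs are $r_*$-stale, so by Lemma \ref{lem:one} at most one has rank below $r_*$. If there is one, it is served next. Let $H(t)\in[0,1]$ be the value of $h_{r_*}$ at that job's state, with $H(t)=0$ if there is no such job.

The job served in slot $t+1$ has a state $z$ with $h_{r_*}(z)=H(t)$. Its next state satisfies
\[
h_{r_*}(Z_1)=H(t+1)+\big(D(t+1)-D(t)\big),
\]
and at most one of the two terms on the right is nonzero. By Lemma \ref{lem:job}(b), $X(t)=D(t)+H(t)-t/r_*$ is a martingale. The conditional variance of its increment is at most
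\[
\E_zh_{r_*}(Z_1)^2-H(t)^2=\E\big[H(t+1)^2+D(t+1)-D(t)\mid\F_t\big]-H(t)^2 .
\]
Summing gives $\E X(t)^2\le1+\E D(t)$. Since $X=H-e$, it changes by at least $x-1$ in absolute value between successive times $T_l$. By orthogonality of martingale increments, $(x-1)^2\,\E M(t)\le\E X(t)^2$.
\end{proof}

\section{The Role of the Service Discipline}\label{sec:lower}

All three lower bounds use the same observation. Let $\mathcal G_s$ be generated by the history through slot $s$, the shared seed, and the arrival counts of all slots, including future ones. If no message is sent in $(s,u]$, then $\tilde Q(u)$ takes a value determined by $\mathcal G_s$. So by \eqref{eq:tol},
\begin{equation}\label{eq:silence}
\PP\big(\text{a message in }(s,u]\mid\mathcal G_s\big)\ge\inf_{c\in\mathbb R}\PP\big(|Q(u)-c|\ge x\mid\mathcal G_s\big).
\end{equation}
Considering $c\ge x$ and $c<x$ separately, the right side is at least
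\begin{equation}\label{eq:two}
\min\big\{\PP(Q(u)=0\mid\mathcal G_s),\ \PP(Q(u)\ge2x\mid\mathcal G_s)\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Under any non-idling discipline, each busy slot produces a departure with probability $1/2$, independently of the past. Thus $Q$ is a reflected random walk with mean-zero steps, and $Q(s)\to\infty$ in probability.

Divide time into windows $(s,u]$ of length $16x^2$. On the event $Q(s)\ge16x^2$, the number of departures in the window is Binomial$(16x^2,1/2)$ given $\mathcal G_s$. Each of its values has probability at most $1/(4x)$, and an open interval of length $2x$ contains at most $2x$ integers. By \eqref{eq:silence}, the window then contains a message with probability at least $1/2$. A window has $8x^2$ arrivals on average, which proves the bound.

(b) Let $p=\PP(S>66x\,\E S)$, so that $p\le1/(66x)$ by Markov's inequality. Divide time into windows $(s,u]$, each made of two halves of length $\lceil32x\,\E S\rceil$. A window has length at most $66x\,\E S$, and so has at most $33x$ arrivals on average.

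Call a window \emph{good} if each half has at least $2x$ arrivals. This event belongs to $\mathcal G_s$. The count in each half is Poisson with mean at least $16x$, so by Chebyshev's inequality a window is good with probability at least $3/4$.

Suppose that a job arriving in the first half has size greater than $66x\,\E S$. Under FIFO, no job arriving in the second half is then served by time $u$. Hence, for a good window,
\[
\PP(Q(u)\ge2x\mid\mathcal G_s)\ge1-(1-p)^{2x}\ge xp .
\]
On the other hand, $\PP(Q(u)=0)\ge1/2$. Indeed, the workload is a reflected random walk started at zero, so this probability is nonincreasing in $u$, and the expected fraction of busy slots is at most $\lambda\E S=1/2$.

The minimum in \eqref{eq:two} is at least the product of its two terms. So each window contains a message with probability at least
\[
xp\cdot\PP(Q(u)=0\text{ and the window is good})\ge xp/4 .
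\]
Dividing by $33x$ proves the bound.

(c) Let $n=2x$. Let $S=1$ with probability $1/n$ and $S=n+1$ otherwise, so that $\E S=n$. A new job has rank $n$: any stopping time that abandons the long jobs has mean at least $1$ and completion probability $1/n$, while serving to completion has mean $n$. So $m(r)=0$ for $r\le n$, and $m\le n$ gives $\sigma\le2$.

Let a batch of $n$ jobs arrive every $n(n+1)$ slots. Each batch finds the server empty. Consider the queue after the first $n^2$ slots of a batch. If all its jobs are long, then under either discipline each has received exactly $n$ slots, and the queue length is $2x$. Otherwise the total work is at most $(n-1)(n+1)+1=n^2$, and the queue is empty. The first case has probability $(1-1/n)^n\in[1/4,1/2]$. By \eqref{eq:two}, each batch causes a message with probability at least $1/4$, so the message rate is at least $1/(8x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
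Theorem \ref{thm:poisson} with $K=1$ gives the upper bound for Gittins. Theorem \ref{thm:lower}(a) gives the lower bound for all non-idling disciplines, including Gittins. For FIFO, reporting every $x$th departure achieves rate at most $1/x$ \cite{MK}. For the matching lower bound, let $S=132x+1$ with probability $1/(132x)$ and $S=1$ otherwise. Then $\E S=2$, and Theorem \ref{thm:lower}(b) gives a rate of at least $1/(132^2x)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABKR} R.~Atar, A.~Biswas, H.~Kaspi and K.~Ramanan. A Skorokhod map on measure-valued paths with applications to priority queues. \emph{Annals of Applied Probability} 28(1), 2018.

\bibitem{BBP} S.~Banerjee, A.~Budhiraja and A.~L.~Puha. Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions. \emph{Annals of Applied Probability} 32(4), 2022.

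\bibitem{BBL} M.~van der Boor, S.~Borst and J.~van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 3(1), 2019. arXiv:1903.02337.

\bibitem{BZB} M.~van der Boor, M.~Zubeldia and S.~Borst. Zero-wait load balancing with sparse messaging. \emph{Operations Research Letters} 48(3):368--375, 2020.

\bibitem{GTZ} D.~Gamarnik, J.~N.~Tsitsiklis and M.~Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. \emph{Annals of Applied Probability} 30(2):870--901, 2020.

\bibitem{GGW} J.~C.~Gittins, K.~D.~Glazebrook and R.~R.~Weber. \emph{Multi-Armed Bandit Allocation Indices}, 2nd edition. Wiley, 2011.

\bibitem{HS} Y.~Hong and Z.~Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. \emph{Performance Evaluation}, 2024. arXiv:2304.13231.

\bibitem{Kelly} F.~P.~Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

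\bibitem{Lu} Y.~Lu, Q.~Xie, G.~Kliot, A.~Geller, J.~R.~Larus and A.~Greenberg. Join-Idle-Queue: A novel load balancing algorithm for dynamically scalable web services. \emph{Performance Evaluation} 68(11), 2011.

\bibitem{LZ} Y.~Luo and M.~Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.

\bibitem{MK} G.~Mendelson and X.~Kuang. Load balancing using sparse communication. \emph{Operations Research}, doi:10.1287/opre.2022.0359. arXiv:2206.02410.

\bibitem{SGH} Z.~Scully, I.~Grosof and M.~Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 4(3), 2020.

\bibitem{SH} Z.~Scully and M.~Harchol-Balter. The Gittins policy in the M/G/1 queue. \emph{Proc.\ WiOpt}, 2021. Extended version, arXiv:2111.10703.

\bibitem{SOAP} Z.~Scully, M.~Harchol-Balter and A.~Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 2(1), 2018.

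\bibitem{VKO} S.~Vargaftik, I.~Keslassy and A.~Orda. LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. \emph{IEEE/ACM Transactions on Networking} 28(3), 2020. arXiv:2003.02368.

\end{thebibliography}

\end{document}
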